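# Adaptive versus Hierarchical Node Splitting in Neural Network Verification: A Tight Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** A branch-and-bound verifier may split nodes layer by layer, or adaptively in any order. We determine what the second option is worth for networks of width $w$ and depth $L$ that have bounded activations and remain safe when every node is perturbed by a fixed small amount. If each branch may pass through the layers $r\le\log_2L$ times, then the worst-case number of branches is $2^{\Theta(wrL^{1/r})}$. So hierarchical splitting needs $2^{\Theta(wL)}$ branches, while unrestricted splitting needs $L^{\Theta(w)}$. The result holds for ReLU, Sigmoid and Tanh. The upper bound uses the split-values of VERINET and is independent of the input dimension. The lower bound allows arbitrary split-values and single-node convex relaxations, with unlimited bound tightening. Its networks read inputs at many layers, but a stretched-exponential separation persists for ReLU networks that read them only at the first.

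## 1 INTRODUCTION

When a relaxation is too coarse to prove a network safe, a complete verifier splits the input range of a node and treats the two cases separately. NEURIFY [20] selects nodes hierarchically, moving from the first layer towards the last. In VERINET, Henriksen and Lomuscio [12] dropped this order and let a score select a node anywhere in the network. They reported large speed-ups, and they extended splitting to Sigmoid and Tanh nodes by halving a node's output range.

This change combines two freedoms: skipping unimportant nodes, and returning to an earlier layer after splitting a later one. The benefit of skipping is evident. We ask about returning. *If nodes are chosen in the best possible way, how much is gained by going back, and how often must a verifier go back to obtain the full gain?*

We answer this for problems that remain safe when each node's output is perturbed by up to $\eta$, as it would be by rounding. Let $R$ bound the length of the nodes' output ranges, and fix $R/\eta$ to be a large enough constant. For width $w$ and depth $L$, with $w$ and $L/\log w$ above a constant, the smallest proof has the following worst-case size.

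| Splitting order | Number of branches |
|---|---|
| Hierarchical, with skipping (one pass) | $2^{\Theta(wL)}$ |
| $r$ passes, $1\le r\le\log_2L$ | $2^{\Theta(wrL^{1/r})}$ |
| Unrestricted | $L^{\Theta(w)}$ |

A single return therefore replaces $L$ by $\sqrt L$ in the exponent, and logarithmically many returns give the full gain. For ReLU networks, splits at zero already attain these bounds, although such splits never confine an active node to a small interval.

Section 2 defines the problems and the proofs we consider. Section 3 gives the algorithm behind the upper bounds, and Section 4 proves the matching lower bounds. Section 5 treats networks that read all inputs at the first layer.

**Related work.** Rules for selecting splits have mostly been compared experimentally [6, 7, 12, 16]. On the theoretical side, Mao, Zhang and Vechev [13] show that a network for the maximum of $d$ numbers needs $2^{d-1}$ branches under single-node relaxations. In integer programming, Dey and Shah [8] give exponential lower bounds for a problem that dynamic programming solves, and Gläser and Pfetsch [11] show that smallest trees are hard to compute. These results do not compare splitting orders. We know of no earlier bounds for network verification in terms of the number of passes.

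Our algorithm uses Savitch's recursion [15], which also underlies pseudo-tree search in constraint satisfaction [10]. Analysing perturbed systems through a finite graph of cells goes back at least to Asarin and Bouajjani [1]; Blanc and Bournez [4] combine it with Savitch's theorem. The additional ingredient here is that activation patterns over several layers can replace small cells.

The lower bound starts from Tseitin's parity formulas [18] on expanders [19]. Long, narrow versions of these formulas give time–space trade-offs for resolution [2, 3]. Our counting argument is a Prover–Delayer game [14], and the expression $rL^{1/r}$ is familiar from searching an ordered list in $r$ rounds. We contribute a noise-tolerant realisation of the formulas against convex relaxations, and a strategy that accounts for passes. Section 5 uses iterated tent maps, as in [17].

## 2 PRELIMINARIES

A network of depth $L$ and width $w$ has hidden layers $1,\dots,L$ of at most $w$ nodes each. It computes

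$$z^i=W^iy^{i-1}+U^ix^i+b^i \tag{1}$$

and $y^i=\sigma(z^i)$, where $y^0$ is empty and $\sigma$ is ReLU, Sigmoid or Tanh. Weights are real. The input $x=(x^1,\dots,x^L)$ ranges over a box of arbitrary dimension. This covers unrolled recurrent networks. We call the network *sequential* if $x^2,\dots,x^L$ are empty.

The output $f$ is affine in $y^L$. Given a class $c$, we call $y^L$ *bad* if $f_t\ge f_c$ for some $t\ne c$. An *assignment* is a triple $(x,z,y)$ that satisfies (1), with $x$ in the box. It is *exact* at node $h$ if $y_h=\sigma(z_h)$, and it is bad if $y^L$ is.

Interval arithmetic gives initial bounds $l_h\le z_h\le u_h$. The *range* of $h$ is $[\sigma(l_h),\sigma(u_h)]$, and $R$ bounds the lengths of all ranges. We may take $R=1$ for Sigmoid and $R=2$ for Tanh. For ReLU, bounded $R$ is a real restriction.

**Definition 1** (Tolerance). *An $\eta$-run is an assignment in which every $y_h$ lies in its range and $|y_h-\sigma(z_h)|\le\eta$. A problem is $\eta$-safe if no $\eta$-run is bad.*

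For example, suppose the classification margin is at least $\mu$ and is $K_i$-Lipschitz in $y^i$ for the maximum norm. Introducing the perturbations one layer at a time shows that the problem is $\eta$-safe for $\eta<\mu/\sum_iK_i$.

**Definition 2** (Splitting tree). *A splitting tree is a finite binary tree. Each internal vertex selects a node $h$ and a value $p$, and its children add the constraints $z_h\le p$ and $z_h\ge p$. A coordinate of $x^i$ may also be split, and then counts as a node of layer $i$. The size of the tree is its number of leaves. The tree has $r$ passes if, along every path from the root, the layers of the splits form at most $r$ consecutive non-decreasing sequences.*

Hierarchical splitting has one pass. At a vertex, the *current bounds* of a node are its initial bounds intersected with its split constraints. Following [12], a *phase split* of a ReLU has $p=0$, and a *midpoint split* of a node with current bounds $[l,u]$ has $\sigma(p)=(\sigma(l)+\sigma(u))/2$.

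For the upper bounds we close leaves with a weak linear program (LP).

**Definition 3** (Certificate). *The branch LP consists of the input box, the split constraints, Equation (1), and the following constraints for each node with current bounds $[l,u]$:*

$$l\le z_h\le u,\qquad \sigma(l)\le y_h\le\sigma(u),\qquad y_h=z_h\ \text{ if }\sigma=\mathrm{ReLU}\text{ and }l\ge0.$$

*A tree is a certificate if no leaf's branch LP has a bad solution.*

Like the LP of [9], and unlike that of VERINET, this LP keeps the hidden nodes as variables.

For the lower bounds we allow much more. A *node-wise procedure* starts from the input box, Equation (1) and the split constraints. It may add either of the following any number of times:

- a bound on some $z_h$ that holds for all bad solutions of its present constraints;
- a convex constraint on some $(z_h,y_h)$ that holds on the graph of $\sigma$ between its present bounds on $z_h$.

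It closes the leaf when no bad solution remains. This covers the branch LP, the symbolic bounds of VERINET, the triangle LP with repeated bound tightening [9], and $\beta$-CROWN [21].

**Definition 4** (Decoy). *A decoy at a vertex is a finite non-empty set $D$ of bad assignments satisfying the split constraints, such that for every member and every node $h$,*

$$(z_h,y_h)\in\operatorname{conv}\{(z,\sigma(z)):\min\nolimits_Dz_h\le z\le\max\nolimits_Dz_h\}. \tag{2}$$

*A tree is decoy-free if no leaf has a decoy.*

**Lemma 1.** *No node-wise procedure closes a leaf that has a decoy. In particular, certificates are decoy-free.*

*Proof.* We show by induction that every constraint holds on all of $D$. This is true initially. A new bound holds on $D$ because the members of $D$ are bad solutions. The bounds on $z_h$ therefore always enclose $[\min_Dz_h,\max_Dz_h]$, so a new convex constraint holds on $D$ by (2). □

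## 3 VERIFICATION ALGORITHM

Fix an $\eta$-safe problem with $0<\eta\le R/2$. The algorithm groups the layers into blocks and searches for two adjacent blocks whose split constraints contradict each other.

**Blocks and labels.** We use one of two schemes.

1. *Midpoint scheme.* Each layer is a block. To label a block, apply midpoint splits to each of its nodes until the current output interval has length at most $\eta$. This takes at most $\kappa=w\lceil\log_2(R/\eta)\rceil$ splits on each path.
2. *Phase scheme, for ReLU.* Let $m=\lceil R/\eta\rceil$ and assume $L\ge m$. Divide the layers into consecutive blocks of between $m$ and $2m-1$ layers. To label a block, split at zero, in layer order, every node whose initial bounds have opposite signs. This takes at most $\kappa=2w\lceil R/\eta\rceil$ splits.

A *label* is an outcome of these splits. Number the blocks $1,\dots,n$. For a label $\beta$ of block $j$, let $P_j(\beta)$ consist of the branch LP's constraints for the layers of that block. The last output vector of the preceding block occurs in $P_j(\beta)$ as a free variable.

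Add a block $0$ with one label and no constraints, and a block $n+1$ with one label and the constraint that $y^L$ is bad. The *label graph* has an edge from label $\beta$ of block $j$ to label $\beta'$ of block $j+1$ when $P_j(\beta)$ and $P_{j+1}(\beta')$ have a common solution.

**Lemma 2.** *The label graph has no path from block $0$ to block $n+1$.*

*Proof.* Suppose there is a path, and fix a solution for each of its edges. For a block $j\in\{1,\dots,n\}$, write $(\hat x,\hat z,\hat y)$ for the solution of the incoming edge and $(\tilde x,\tilde z,\tilde y)$ for that of the outgoing edge. We construct an $\eta$-run whose output at the last layer of each block equals that block's $\tilde y$. For block $n$ this output is bad, which is a contradiction.

By induction, the run enters block $j$ with the outputs that $\hat y$ gives to the preceding layer. For $j=1$ this condition is empty.

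In the midpoint scheme, use the input $\hat x^j$, so that the pre-activation is $\hat z^j$, and output $\tilde y^j$. For each node, $\sigma(\hat z_h)$ and $\tilde y_h$ lie in the same interval of length at most $\eta$.

In the phase scheme, number the layers of the block $1,\dots,\ell$, where $\ell\ge m$. For $0\le k\le\ell$, let $Q_k$ be the convex combination of the two solutions that gives weight $k/\ell$ to the outgoing one. Each $Q_k$ satisfies $P_j(\beta)$, where $\beta$ is the path's label. It is therefore exact throughout the block, since $\beta$ fixes all phases.

At layer $k$, take the input from $Q_{k-1}$ and the output from $Q_k$. The pre-activation is then that of $Q_{k-1}$, so the perturbation at a node $h$ is

$$|y_h(Q_k)-y_h(Q_{k-1})|=|\tilde y_h-\hat y_h|/\ell\le R/m\le\eta.$$

All outputs lie in their ranges by convexity, and the last output is that of $\tilde y$. □

So two trajectories with the same activation pattern may be far apart, but small perturbations can steer from one to the other within a block.

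**Branch and bound.** Given $r\ge1$, let $k=\lfloor L^{1/r}\rfloor+1$ and call REFINE$(0,n+1)$.

**Algorithm 1** REFINE$(j,j')$

```
// Blocks j and j' are labelled, and no path joins their labels.
if j' = j + 1 then close the branch and return
choose j = j_0 < ... < j_s = j' with s ≤ k and gaps ≤ ⌈(j' − j)/k⌉
label blocks j_1, ..., j_(s−1), in this order
for each resulting branch do
    find t such that no path joins the labels of j_t and j_(t+1)
    REFINE(j_t, j_(t+1))
end for
```

**Theorem 1.** *For every $r\ge1$, an $\eta$-safe problem has an $r$-pass certificate of size at most $2^{\kappa r\lfloor L^{1/r}\rfloor}$. Here $\kappa=w\lceil\log_2(R/\eta)\rceil$ using only midpoint splits, and $\kappa=2w\lceil R/\eta\rceil$ for ReLU using only phase splits. In particular, it has a certificate of size at most $(2L)^\kappa$.*

*Proof.* If $L<m$ in the phase scheme, split all nodes in layer order. This takes at most $\kappa$ splits on each path and makes the branch LP exact.

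Otherwise run Algorithm 1. Its precondition holds initially by Lemma 2. The index $t$ exists, since otherwise we could concatenate paths from $j$ to $j'$. When $j'=j+1$, the missing edge shows that the branch LP has no bad solution.

Since $k^r\ge L+1\ge n+1$, at most $r$ levels of the recursion perform splits. Each level is one pass and labels at most $k-1$ blocks. The height of the tree is therefore at most $\kappa r(k-1)$. For the last claim take $r=\lfloor\log_2L\rfloor+1$, so that $k=2$. □

For a fixed number of classes, the label graph is computed by $O(L4^\kappa)$ LP calls, and it determines all choices of the algorithm.

**Two limits.** The phase scheme pays $R/\eta$ in the exponent, where the midpoint scheme pays its logarithm. This cannot be avoided.

**Proposition 1.** *For every $L\ge3$ there is a $1/(6L)$-safe ReLU problem of depth $L$, with $w=R=3$, for which every decoy-free tree of phase splits has size at least $2^{L-2}$. Midpoint splits give a certificate of size $L^{O(\log L)}$.*

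*Proof.* For $i<L$, layer $i$ contains two nodes $a_i=a_i'=\mathrm{ReLU}(x_i)$, where $x_i\in[-1,1]$. Let $v_1=1$ and $v_{i+1}=\mathrm{ReLU}(2-v_i+a_i-a_i')$, and let $v_L\le1/2$ be bad. An $\eta$-run has $|v_L-1|\le3\eta(L-1)$, which proves tolerance. Theorem 1 gives the midpoint certificate.

In a tree of phase splits, follow the active child at splits of the $v_i$. Follow both children at the first split of each pair $a_i,a_i'$, and keep that sign at later splits of the pair.

Suppose we reach a leaf with two pairs unsplit. Take all assignments with $x_i=\pm1$ of the chosen sign at split pairs and $x_i\in\{-1,0,1\}$ elsewhere, which are exact except at one unsplit pair. At that pair let $x_i=0$ and $\{a_i,a_i'\}=\{0,1/2\}$, ordered so that $v_L=1/2$. All $v_i$ are active. Each unsplit $x_i$ takes both values $\pm1$ in this set, so the set is a decoy. Every path we follow thus splits at least $L-2$ pairs. □

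The second limit is that Theorem 1 fails if leaves are closed by VERINET's symbolic bounds alone. For $i=1,\dots,n$, with $x_i\in[-1,1]$ and $v_0=0$, take

$$b_i=\mathrm{ReLU}(x_i),\quad a_i=\mathrm{ReLU}(1-2^{n+3}b_i),\quad v_i=\mathrm{ReLU}(v_{i-1}/2+a_i+1),$$

and let $v_n\ge5$ be bad. The width is three, and interval arithmetic gives $v_n\le4$.

Suppose two inputs in $\{\pm1\}^n$ differ at $i$ and reach the same leaf of a tree of phase splits. Then neither $b_i$ nor $a_i$ was split. For the input with $x_i=-1$, VERINET's lower relaxation $b_i\ge x_i/2$ admits $b_i=-1/2$. Evaluating all other nodes exactly preserves their phases and gives $v_n\ge8$, so the leaf stays open. Hence $2^n$ leaves are needed in any order.

## 4 LOWER BOUNDS

We build one network that is hard for every number of passes. The argument has three steps.

1. The network maintains a vector of bits with even parity, and is safe for that reason.
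2. A relaxation can flip one bit at any of many places.
3. Until many splits have been made, a large connected set of these places remains available and yields a decoy.

**Units.** We first implement scalar functions in a way that tolerates perturbations.

**Lemma 3.** *Let $\phi:\mathbb R\to[0,1]$ be continuous and piecewise linear with finitely many pieces. There is a subnetwork, called a unit, with argument $t$ and an output affine in its last layer, with the following properties. Exact evaluation gives $\phi(t)$ for $t\in\{0,\dots,4\}$. For small enough $\eta$, every $\eta$-run gives an output within $1/32$ of $\phi(t)$, for all $t$. The unit has one layer for Sigmoid and Tanh, and three for ReLU.*

*Proof.* The function $\phi$ is constant on both unbounded pieces. For ReLU, it therefore equals a constant plus a linear combination of nodes $\mathrm{ReLU}(t-t_j)$. We follow these by two *clipping layers* computing $s\mapsto1-\mathrm{ReLU}(1-\mathrm{ReLU}(s))$. The unit is exact for all $t$, and interval arithmetic bounds its output by $[0,1]$.

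For Sigmoid and Tanh, rescale $\sigma$ to have limits $0$ and $1$. As $K\to\infty$,

$$\phi(-\infty)+\int\phi'(s)\,\sigma(K(t-s))\,ds$$

tends to $\phi(t)$ uniformly on $\mathbb R$. For fixed $K$, Riemann sums approximate the integral uniformly. So one layer approximates $\phi$ arbitrarily well. Approximate in the same way five hat functions centred at $0,\dots,4$. Their matrix of values at these points is close to the identity, so adding small multiples of them makes the five values exact.

In both cases, the effect of the perturbations is at most a constant times $\eta$. □

We fix three such functions:

- $P(t)=j\bmod2$ when $|t-j|\le1/4$, for $j=0,\dots,4$;
- $O(t)=0$ for $t\le1/4$, and $O(t)=1$ for $t\ge3/4$;
- $A(0)=A(1)=0$, and $A(t)=1$ on $[1/16,15/16]$.

A *twin pair* consists of two nodes with the same pre-activation $a+a'-1$, where $a,a'\in[0,1]$ are inputs. The convex hull of the graph of $\sigma$ over $[-1,1]$ meets the line $z=0$ in a segment of positive length, say $1/M$. The pair's *difference* is $M$ times the difference of its outputs. It is at most $2M\eta$ in absolute value in an $\eta$-run. Within the convex hull, it can be $+1$ or $-1$ when $a+a'=1$.

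**The network.** For all large even $d$ there is a 3-regular graph $G=(V,E)$ on $d$ vertices in which every set $S$ of at most $d/2$ vertices has at least $\epsilon|S|$ outgoing edges, for an absolute $\epsilon>0$ [5].

It follows that, for an absolute $\gamma>0$, deleting at most $\gamma d$ vertices leaves a component with more than $d/2$ vertices. Otherwise, some union of components would have between $d/4$ and $d/2$ vertices and at most $3\gamma d$ outgoing edges.

The network has *rows* $i=1,\dots,n$, each one unit deep. Row $i$ reads inputs $x_{i,e}\in[0,1]$ for $e\in E$. For each $v\in V$ it has a twin pair with its own two inputs and difference $\Delta_{i,v}$. Using units, it computes

$$s_{i,v}=P\Big(s_{i-1,v}+\sum_{e\ni v}x_{i,e}\Big)+\Delta_{i,v},$$

$$\alpha_{i,e}=A(x_{i,e}),\qquad \lambda_{i,e}=O(\lambda_{i-1,e}+\alpha_{i-1,e}).$$

All values of row $0$ are zero. For ReLU, $\Delta_{i,v}$ is added before the clipping layers. The signals $\alpha$ and $\lambda$ detect and remember inputs that are far from Boolean.

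Fix $v_0\in V$. The last row provides $4d$ signals: all $\alpha_{n,e}$ and $\lambda_{n,e}$, the $s_{n,v}$ with $v\ne v_0$, and $1-s_{n,v_0}$. We combine them by a balanced tree of units $O(t+t')$, padded with units $O(t)$. The output is bad if the root is at most $1/2$.

The width is $O(d)$ and the depth is at most $3(n+\lceil\log_24d\rceil)$. The weights and $R$ are bounded by an absolute constant; for ReLU the clipping layers ensure the bound on $R$.

**Lemma 4.** *The network is $\eta_0$-safe for an absolute constant $\eta_0>0$.*

*Proof.* Choose $\eta_0$ so that each signal is within $1/16$ of $P$, $A$ or $O$ applied to its actual argument. All signals then lie in $[-1/16,17/16]$. Call a signal *high* if it is at least $15/16$. An $O$ unit with a high summand has a high output, so it suffices to find one high signal among the final $4d$.

If some $x_{i,e}$ lies in $[1/16,15/16]$, then $\alpha_{i,e}$ and all later $\lambda_{j,e}$ are high. Otherwise, round every $x_{i,e}$ to a bit. By induction, each $s_i$ is within $1/16$ of the vector obtained by exact arithmetic modulo two. Each edge has two ends, so this vector has even parity. It therefore differs from the indicator vector of $v_0$, which gives a high signal. □

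**Configurations.** Let $H$ be the graph whose vertices, called *gates*, are the pairs $(i,v)$ with $1\le i\le n$ and $v\in V$. For $e=uv$, an edge named $x_{i,e}$ joins $(i,u)$ to $(i,v)$. For $i<n$, an edge named $s_{i,v}$ joins $(i,v)$ to $(i+1,v)$. Fix $s_0=0$, and fix $s_n$ to be the indicator vector of $v_0$. The equation of gate $(i,v)$ is

$$s_{i,v}\equiv s_{i-1,v}+\sum_{e\ni v}x_{i,e}\pmod2.$$

A *configuration with fault $g$* assigns bits to all edges and twin inputs, so that only the equation of $g$ fails and the twin inputs of $g$ sum to one. Setting all edges to zero makes only the equation of $(n,v_0)$ fail. We *move the fault* along a path of $H$ by flipping the path's edges and setting the twin inputs at its end to $(1,0)$. So configurations exist for every fault.

We identify a configuration with the following assignment. All nodes are exact except the twins of $g$, whose outputs are the two ends of the hull's segment at $z=0$. They are ordered so that the outgoing signal of $g$ takes its prescribed value. All $4d$ final signals are then zero, so the assignment is bad.

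The *view* of gate $(i,v)$ consists of $s_{i-1,v}$, the three bits $x_{i,e}$ with $e\ni v$, and its twin inputs. We route a configuration through a tree by taking the child $z_h\le p$ whenever that inequality holds.

On configurations, every input and pre-activation is constant or is a function of one view. The inputs and the first layer of row $i$ depend on views in row $i$. Its clipping layers are constant or depend on some $s_{i,v}$, which belongs to a view in row $i+1$. This gives the following property.

**(Locality)** *The outcome of each split is constant or is determined by the view of an associated gate. The row of that gate is a non-decreasing function of the layer of the split.*

**Positions.** For a set $T$ of *touched* gates, let $T^+$ consist of rows $1$ and $n$ and all gates within distance two of $T$. A *position* consists of $T$, a recorded view for each gate of $T$, and a component $F$ of $H-T^+$ with at least two gates. We require that the set $D$ of configurations with the recorded views and a fault in $F$ is non-empty.

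**Lemma 5.** *In every position, $D$ satisfies (2). Moreover, let $q$ be any gate and let $g\in F\setminus\{q\}$. Every view of $q$ that occurs in $D$ occurs in a member with fault $g$.*

*Proof.* Moving the fault along a path inside $F$ changes no view of a gate in $T^+$. In particular, every gate of $F$ is the fault of some member of $D$.

For (2), only the twins at a fault $g\in F$ need attention. Take a member with a different fault, and set the twin inputs of $g$ to $(0,0)$ or to $(1,1)$. Both results lie in $D$. So the pre-activation of these twins takes the values $-1$ and $1$ on $D$, as required.

If $q\in T^+$, the second claim follows by moving the fault to $g$. Otherwise, write $q=(i,v)$ with $1<i<n$, and take any member with fault $g$. Flipping a 4-cycle through $q$ preserves the status of every equation. It also preserves the recorded views, because the cycle stays within distance two of $q$ and so avoids $T$.

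A 4-cycle in rows $i-1$ and $i$ lets us set $s_{i-1,v}$. Next, for each $e\ni v$, the 4-cycle over $e$ in rows $i$ and $i+1$ flips $x_{i,e}$ and nothing else in the view of $q$. The twin inputs of $q$ are free because $q\ne g$. Hence every view of $q$ occurs with fault $g$. □

We now consider a game on $H$ alone. An opponent adds gates to $T$ one at a time. Initially $F$ consists of rows $2,\dots,n-1$. We *survive* a touch if we can choose, inside the previous $F$, a component of the new $H-T^+$ with at least two gates. A new pass begins whenever a touch has a lower row than the preceding touch.

**Lemma 6.** *For large enough $d$ and $n$, we can survive $\Omega(d\log n)$ touches. If the opponent has at most $r\le3\log_2n$ passes, we can survive $\Omega(drn^{1/r})$ touches.*

*Proof.* Let $\theta=\lfloor\gamma d/20\rfloor$. We maintain an interval $I$ of at least five rows, initially all rows. Its *load* is the number of touched gates with row in $I$, and we keep the load at most $2\theta$.

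We first explain how $I$ determines $F$. Let $X\subseteq V$ contain all vertices within distance two of some $v$ such that $(i,v)\in T$ and $i\in I$. Then $|X|\le20\theta\le\gamma d$, so $G-X$ has a component $K$ with more than $d/2$ vertices. Let $I^\circ$ be $I$ without its first two and last two rows. The *core* $I^\circ\times K$ is connected and avoids $T^+$. We take $F$ to be the component that contains it.

When a gate is touched or $I$ shrinks, the new core meets the old one, since both sets $K$ contain more than half of $V$. So the components are nested.

Divide the touches into *epochs* of $\theta$ touches. It suffices to restore a load of at most $\theta$ after each epoch. To *halve* $I$, keep its first or its last $\lfloor|I|/2\rfloor$ rows, whichever have the smaller load. This restores the load and keeps at least a third of the rows. Halving after every epoch lets us survive $\lfloor\log_3(n/5)\rfloor$ epochs, which proves the first claim.

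For the second claim, let $k=\lfloor n^{1/r}/240\rfloor$. If $k<4$, then $rn^{1/r}=O(\log n)$ and the first claim suffices. Otherwise we survive $rk$ epochs. After each epoch, let $j$ be the row of its last touch, and use the first rule that applies.

1. If a touch of this epoch began a new pass, halve $I$.
2. If no touch of this epoch has its row in $I$, keep $I$.
3. If at least $|I|/k$ rows of $I$ are below $j$, keep only those rows and then halve.
4. Otherwise, keep only the rows of $I$ above $j$.

Each rule restores the load. For rule 4, this is because all touches of the epoch have row at most $j$.

Rule 1 is used at most $r-1$ times. After rule 3, no touch can enter $I$ during the same pass, so rule 3 is used at most once per pass. It keeps at least a fraction $1/(3k)$ of the rows. While $|I|\ge k$, rule 4 keeps at least a fraction $1-2/k$.

We have $(1-2/k)^k\ge1/16$. By induction, during the first $rk$ epochs and before an $r$-th use of rule 3,

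$$|I|\ \ge\ \frac{n}{(9k)^{r-1}16^r}\ \ge\ \frac{(15k)^r}{(9k)^{r-1}}\ \ge\ 15k.$$

An $r$-th use leaves at least five rows. It occurs in the last pass, so only rule 2 applies afterwards. □

**Theorem 2.** *There are absolute constants $C,\delta,\eta_0>0$ such that the following holds for each of ReLU, Sigmoid and Tanh. For all $w\ge C$ and $L\ge C\log_2w$, there is an $\eta_0$-safe problem of width at most $w$ and depth at most $L$, with weights and $R$ bounded by $C$, for which:*

1. *every decoy-free tree with $r\le\log_2L$ passes has size at least $2^{\delta wrL^{1/r}}$;*
2. *every decoy-free tree has size at least $L^{\delta w}$.*

*Proof.* Use the network above with $d=\Theta(w)$ and $n=\lfloor L/6\rfloor$. Fix a decoy-free tree, and let $N$ be the number of touches guaranteed by the relevant part of Lemma 6.

We descend the tree while holding a position whose set $D$ is routed entirely to the current vertex. We start with $T=\emptyset$. By Lemma 5, $D$ is a decoy, so the current vertex is not a leaf.

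If all of $D$ goes to one child, we follow it and keep the position. Otherwise, by Locality, two views of a gate $q$ occur in $D$ and lead to different children. We touch $q$, and let Lemma 6 choose the next component $F'\subseteq F$. It does not contain $q$. By Lemma 5, each of the two views occurs in a member of $D$ with a fault in $F'$. Recording either view therefore gives a position at the corresponding child, and we continue in both children.

By Locality, the touches along a path have no more passes than the tree. Every continuation therefore branches at least $N$ times, and the tree has at least $2^N$ leaves. □

Theorems 1 and 2, with Lemma 1, establish the table in Section 1. It holds for every node-wise procedure at least as strong as the branch LP.

## 5 SEQUENTIAL NETWORKS

The network of Section 4 reads fresh inputs in every row. For ReLU we can instead extract them from the digits of a few initial inputs. The difficulty is that one split may then depend on the bits of many rows. We restore Locality by choosing the encoding after the tree is fixed.

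**Theorem 3.** *There are absolute constants $C,\delta,\eta_0>0$ such that the following holds. Let $w\ge C$, $L\ge Cw$ and $1\le r\le\log_2(L/w)$. There is an $\eta_0$-safe sequential ReLU problem of width and input dimension at most $w$ and depth at most $L$, with weights and $R$ bounded by $C$, for which every decoy-free $r$-pass tree has size at least*

$$2^{\delta wr(L/w)^{1/(r+1)}}.$$

*There is also such a problem for which every decoy-free tree has size at least $(L/w)^{\delta w}$.*

*Proof.* Let $\tau(t)=\max(0,1-|2t-1|)$. For an integer $m\ge1$, put $k_i=i(m+2)$.

*Construction.* A row has $7d/2$ input slots. For each slot we create a *track* with input $t_0\in[0,1]$. The network proceeds in steps that are one unit deep.

- Step $k$ computes $t_k=\tau(t_{k-1})$ on every track.
- Step $k_i-1$ also computes $O(t_{k_i-2})$.
- Step $k_i$ evaluates row $i$, with these values in its slots.

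Between rows, the signals $s$, $\alpha$ and $\lambda$ are copied by $O$ units. The final tree of units is unchanged.

In an $\eta_0$-run, the clipping layers keep the slot values in $[0,1]$. Copying preserves both being high and being within $1/16$ of a given bit. So the proof of Lemma 4 applies.

*Encoding.* Fix a tree of size at most $2^{m-1}$. A split of an input, of a node in a $\tau$ unit, or of a first-layer node in a unit $O(t_k)$, compares some $t_k$ with a threshold $p$.

Call an interval $[j2^{-m},(j+1)2^{-m}]\subseteq[0,1]$, with $j$ an integer, a *cell*. Let $J_0$ be any cell. For $1\le i\le n$, choose a cell $J_i$ that avoids $\tau^{k_i-k}(p)$ for every threshold $p$ that the tree applies to some $t_k$ with $k_{i-1}\le k<k_i$. This is possible because there are fewer than $2^{m-1}$ splits, and each excludes at most two cells.

The map $\tau^m$ sends each cell homeomorphically onto $[0,1]$. The map $\tau^2$ does the same for $B_0=[0,1/4]$ and $B_1=[3/4,1]$. So for each bit $b$,

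$$J_{i-1,b}=\{t\in J_{i-1}:\tau^m(t)\in B_b,\ \tau^{m+2}(t)\in J_i\}$$

is an interval that $\tau^{m+2}$ maps onto $J_i$.

Suppose a configuration puts bits $b_1,\dots,b_n$ in a slot. Let $t_{k_n}$ be the midpoint of $J_n$, and pull it back through the intervals $J_{i-1,b_i}$ to obtain $t_0$. Exact evaluation of the track then supplies these bits. This turns each configuration into a bad assignment that is exact except at the twins of its fault.

*Locality.* For $k_{i-1}\le k<k_i$, the value $t_k$ lies in the interval $\tau^{k-k_{i-1}}(J_{i-1,b_i})$. By the choice of $J_i$, this interval contains no threshold applied to $t_k$. The outcome of a split on $t_k$ therefore depends only on $b_i$.

Consequently, from the clipping layers of step $k_{i-1}$ (from the input, if $i=1$) through the first layer of step $k_i$, every split is constant or is determined by one view in row $i$. Splits after the first layer of step $k_n$ are constant. So Locality holds and the proof of Theorem 2 applies. Every decoy-free tree thus has size at least $\min(2^{m-1},2^N)$, with $N$ as in Lemma 6.

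*Parameters.* Put $\ell=L/w$, $d=\Theta(w)$, $n=\lceil\ell^{r/(r+1)}/r\rceil$ and $m=\lfloor L/(6n)\rfloor-2$. For large $C$, the depth is at most $L$. Also $n\ge\sqrt\ell/\log_2\ell\ge\ell^{1/3}$, so $r\le3\log_2n$. Since $r^{1/r}\le2$, both $m$ and $drn^{1/r}$ are $\Omega(wr\ell^{1/(r+1)})$. This proves the first claim.

For the second, take $r=\lfloor\log_2\ell\rfloor$ in the construction and use the first part of Lemma 6. Both $m$ and $d\log n$ are then $\Omega(w\log\ell)$. □

So on sequential networks, hierarchical splitting can require $2^{\Omega(\sqrt{wL})}$ branches even when it may first split the inputs. Adaptive phase splitting needs only $L^{O(w)}$ branches on the same networks. The latter bound is optimal in the worst case when $L\ge w^2$.

## 6 CONCLUSIONS

Returning to earlier layers changes the worst-case cost of verifying narrow, noise-tolerant networks from exponential to polynomial in the depth. With $r$ passes the cost is $2^{\Theta(wrL^{1/r})}$. No scoring rule, split-value or single-node relaxation can improve this by more than a constant factor in the exponent.

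The algorithm is exponential in the width and has not been implemented, so we make no claim about its performance on trained classifiers. The lower bounds do not cover multi-node relaxations or lemmas shared between branches. Two quantitative questions remain open: the exact joint dependence on $\eta$ and $r$, and the gap between the exponents $1/r$ and $1/(r+1)$ for sequential networks.
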